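# The Number of Rounds of Twicing Needed to Remove Boundary Bias from Convolution Kernel Smoothers

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated twicing of a convolution kernel smoother is the same procedure as kernel gradient descent. We study how many rounds a boundary makes necessary. The kernel may be any continuous positive definite function and may change with the sample size $n$, subject to a stability condition and a mild bound on its height. Let the design density be positive and Lipschitz on a bounded Lipschitz domain in $\mathbb R^d$. After $k\le n^\gamma$ rounds, $\gamma<1$, the mean integrated squared error at the single regression function $e^{x_1}$ is at least $(n^4k)^{-1/5}n^{-o(1)}$. For the uniform design on an interval the bound improves to $(n^2k)^{-1/3}n^{-o(1)}$, and we construct kernels that match it. In that case, with $\lfloor n^\gamma\rfloor$ rounds and $2/5<\gamma<1$, the best rate over a Sobolev ball of order $s\ge2$ has exponent $\min\{2s/(2s+1),(2+\gamma)/3\}$. The critical number of rounds for the minimax rate is therefore $n^{(2s-2)/(2s+1)}$, whereas one round suffices for periodic functions. The lower bounds do not cover normalized smoothers such as the Nadaraya–Watson estimator.

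## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a random sample from the model

$$Y=m(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\qquad \mathrm{Var}(\varepsilon\mid X)=\sigma^2>0,$$

where $X$ has density $f$ on a bounded domain $\Omega\subset\mathbb R^d$. The convolution smoother with kernel $K$ is $\hat m(x)=n^{-1}\sum_iK(x-X_i)Y_i$. Bandwidth and step size are absorbed into $K$. Starting from $\tilde m_0=0$, one round of twicing consists of the following steps.

Step 1: Form the residuals $Y_i-\tilde m_j(X_i)$.

Step 2: Smooth them, obtaining $\hat r_j(x)=n^{-1}\sum_iK(x-X_i)\{Y_i-\tilde m_j(X_i)\}$.

Step 3: Put $\tilde m_{j+1}=\tilde m_j+\hat r_j$.

Thus $\tilde m_1=\hat m$, and $\tilde m_2$ is the twicing estimator of Tukey (1977). For general $k$, $\tilde m_k$ is known as $L_2$ boosting or kernel gradient descent.

Away from the boundary, a few rounds raise the order of the bias. Stuetzle and Mittal (1979) showed this for equispaced designs, and Di Marzio and Taylor (2008) and Park, Lee and Ha (2009) did so for the Nadaraya–Watson smoother. Jo (1997) asked whether the gain survives at the boundary, and reported that it does for Nadaraya–Watson and local linear smoothing. Section 3 shows that the first of these claims fails. For local polynomials, Cavaliere et al. (2025) find that resmoothing misses the boundary bias by a constant factor.

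One may then let $k$ grow. Optimal rates for growing $k$ are given by Bühlmann and Yu (2003) for spline smoothers and by Raskutti, Wainwright and Yu (2014) for kernels; see also Yao, Rosasco and Caponnetto (2007). These analyses measure smoothness through the eigenfunctions of the smoother, which can impose boundary conditions on $m$. For splines the resulting loss is known (Rice and Rosenblatt, 1983; Johnson, 1998). Ma and Belkin (2017) show that gradient descent is slow for a fixed smooth kernel and a rough target. These negative results concern particular kernels, and they leave open whether a well chosen kernel removes the boundary bias in a few rounds.

In this paper we show that it does not, within the class of stable positive definite kernels described by (A2) and (A3) below. Theorem 1 gives a lower bound that holds uniformly over this class, in any dimension, at one analytic regression function. Theorem 2 constructs kernels on an interval for Sobolev smoothness $s\ge2$. For the uniform design on an interval, the two results give the exact exponent of the number of rounds needed for the minimax rate.

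## 2. Asymptotic MISE of the repeated twicing estimator

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega,f\,dx)$. Put

$$\mathrm{MISE}(\tilde m_k)=E\|\tilde m_k-m\|^2,\qquad Wu(x)=\int_\Omega K(x-y)u(y)f(y)\,dy,\qquad \kappa=K(0).$$

The kernel $K$ and the number $k\geq1$ are nonrandom and may depend on $n$. We assume the following.

**(A1)** $\Omega$ is a bounded Lipschitz domain, and $f$ is Lipschitz and bounded away from zero on $\Omega$.

**(A2)** $K:\mathbb R^d\to\mathbb R$ is continuous, even and positive definite, and $\|W\|\le1$.

**(A3)** $\kappa\le n/\log^2n$ and $\kappa\le C_0(1+\operatorname{tr}W^2)$, for a fixed $C_0\ge1$.

Condition (A2) is a stability condition: the iteration diverges when the smoother has an eigenvalue outside $[0,2]$ (Cornillon, Hengartner and Matzner-Løber, 2008). For large $n$, (A2) and (A3) hold for every continuous even positive definite kernel with $K(0)\le1$. They also hold for $h^{-d}K_0(\cdot/h)/\sup f$, where $K_0$ is a fixed continuous positive definite density and $nh^d/\log^2n\to\infty$.

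Constants $c,C>0$ do not depend on $n$, $k$ or $K$, and $n$ is assumed large.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$ on $\bar\Omega$, and let $K_x=K(\cdot-x)$. Put $\Sigma=E\,K_X\otimes K_X$ and $\Sigma_n=n^{-1}\sum_iK_{X_i}\otimes K_{X_i}$. Then $\Sigma$ and $W$ have the same nonzero eigenvalues, $\|g\|^2=\langle g,\Sigma g\rangle_{\mathcal H}$ for $g\in\mathcal H$, and

$$\tilde m_k=g_k(\Sigma_n)\,\frac1n\sum_iY_iK_{X_i},\qquad g_k(\lambda)=\sum_{j=0}^{k-1}(1-\lambda)^j.\tag{2.1}$$

We use the operator Bernstein inequality (Hsu, Kakade and Zhang, 2012; Minsker, 2017) in the following form. Let $Z_i$ be i.i.d. in a separable Hilbert space, with $\|Z_i\|^2\le b$, $b\ge1$, and $\|E\,Z_1\otimes Z_1\|\le1$. Then $\|n^{-1}\sum_i Z_i\otimes Z_i-E\,Z_1\otimes Z_1\|>1/4$ with probability at most $Cb\,e^{-cn/b}$.

Take $Z_i=(\Sigma+1/\tau)^{-1/2}K_{X_i}$. If $\tau\ge1$ and $\kappa\tau\le n/\log^2n$, it follows that the event

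$$\mathcal E_\tau=\{\pm(\Sigma_n-\Sigma)\preceq\tfrac14(\Sigma+1/\tau)\}\tag{2.2}$$

has probability at least $1-n^{-3}$. On this event $\|\Sigma_n\|\le3/2$.

**Theorem 1.** *Assume (A1)–(A3). Let $m$ be a fixed nonzero multiple of $e^{x_1}$, and let $k\le n^\gamma$ for a fixed $\gamma<1$. Then, for all large $n$,*

$$\mathrm{MISE}(\tilde m_k)\ \ge\ (n^pk)^{-1/(p+1)}\,e^{-C\sqrt{\log n}}$$

*with $p=4$. If $\Omega=(0,1)$ and $f=1$, the bound holds with $p=2$. Neither $C$ nor the threshold for $n$ depends on $K$ or $k$.*

**Proof.** We first study ridge smoothing, and return to twicing in part (iv). For $t\ge1$ let

$$R=(I+tW)^{-1},\qquad S=I-R=tWR,\qquad N_t=\operatorname{tr}S^2,\qquad J=J_t=\langle m,Rm\rangle .$$

Let $T$ denote restriction to $\partial\Omega$, where we use surface measure weighted by $f$, with inner product $\langle\cdot,\cdot\rangle_\partial$. Let $\nu$ be the outer normal, and put $\psi=\nabla\log f$ and $v=1+\|TS\|$.

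*(i) An identity for the boundary values*

Let $u\in H^1(\Omega)$. Extend $uf$ by zero, differentiate it as a distribution, and convolve with $K$. This shows that $Wu\in C^1(\mathbb R^d)$ and

$$\partial_iWu=W(\partial_iu+\psi_iu)-(TW)^*(\nu_iTu).\tag{2.3}$$

Since $K$ is even, integration by parts on $\mathbb R^d$ gives

$$\langle\partial_1Wu,z\rangle+\langle u,\partial_1Wz\rangle=0,\qquad u,z\in H^1(\Omega).\tag{2.4}$$

The operators $W$ and $TW$ are Hilbert–Schmidt, so (2.3) shows that $W$ is compact on $H^1(\Omega)$. By the Fredholm alternative, $R$ maps $H^1(\Omega)$ into itself. Differentiating $(I+tW)Rw=w$ and iterating, we obtain for $w\in H^1(\Omega)$

$$\partial_iR^lw=R^l\partial_iw+\sum_{a=1}^lR^{l-a}\{(TS)^*(\nu_iTR^aw)-S(\psi_iR^aw)\}.\tag{2.5}$$

Put $u_a=R^am$ and

$$[u,z]=\langle\partial_1u,z\rangle+\langle u,\partial_1z\rangle=\langle Tu,\nu_1Tz\rangle_\partial-\langle u,\psi_1z\rangle,\qquad D_l=\sum_{a=1}^l[u_a,u_{l+1-a}],$$

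with $D_0=0$. Since $u_{a-1}=u_a+tWu_a$, (2.4) gives

$$[u_a,u_b]=\langle\partial_1u_{a-1},u_b\rangle+\langle u_a,\partial_1u_{b-1}\rangle .$$

Summing over $a+b=l+1$,

$$D_l=2\sum_{a=0}^{l-1}\langle\partial_1u_a,u_{l-a}\rangle=D_{l-1}+2\langle\partial_1m,R^lm\rangle .$$

Now $\partial_1m=m$ and $0\preceq R\preceq I$. Hence, whatever the kernel,

$$2J\le D_l\le2lJ\qquad(l\ge1).\tag{2.6}$$

*(ii) The residual cannot become small*

We claim that for every integer $L\ge1$,

$$\|R^Lm\|^2\ge c\,36^{-L}v^{-2p}J,\tag{2.7}$$

where $c$ does not depend on $L$ or $t$.

Let $\eta=\|u_L\|$. Then $\|u_l\|\le\sqrt J$ for $l\ge1$, and $\|u_l\|\le\eta$ for $l\ge L$. Put $b_l=\|Tu_l\|_\partial$ and $\bar b=\sum_{l=1}^{2L}b_l$. We use the trace inequality (Grisvard, 1985, Theorem 1.5.1.10)

$$\|Tu\|_\partial^2\le C\|u\|(\|u\|+\|\nabla u\|).\tag{2.8}$$

Together with (2.5), it gives $b_l^2\le C\|u_l\|(L\sqrt J+v\bar b)$ for $1\le l\le2L$. Therefore $\bar b^2\le CL^2\sqrt J(L\sqrt J+v\bar b)$, and so

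$$\bar b\le CL^2v\sqrt J,\qquad b_l\le CLv\,\eta^{1/2}J^{1/4}\quad(L\le l\le2L).\tag{2.9}$$

Every term of $D_{2L}$ has an index larger than $L$. By (2.6) and (2.9),

$$2J\le2\bar b\max_{L<l\le2L}b_l+CL\eta\sqrt J\le CL^3v^2\eta^{1/2}J^{3/4}.$$

This proves (2.7) with $p=4$.

Now let $\Omega=(0,1)$ and $f=1$. Write $u^+$ and $u^-$ for the even and odd parts of $u$ about $1/2$. The operator $R$ preserves parity, and $(m^\pm)'=m^\mp$. With $\alpha_a=u_a^+(1)$ and $\beta_a=u_a^-(1)$ we have

$$D_l=4\sum_{a=1}^l\alpha_a\beta_{l+1-a}.$$

Define

$$A=\sum_{a=1}^{2L}|\alpha_a|,\quad B=\sum_{a=1}^{2L}|\beta_a|,\quad \alpha^*=\max_{L<a\le2L}|\alpha_a|,\quad \beta^*=\max_{L<a\le2L}|\beta_a|,\quad \delta=A\beta^*+B\alpha^* .$$

Apply (2.5) and (2.8) to $m^+$ and $m^-$ separately. This gives

$$(\alpha^*)^2\le C\eta(\eta+vA),\qquad(\beta^*)^2\le C\eta(\eta+vB).\tag{2.10}$$

Consider the polynomials $P(z)=\sum_{a=1}^L\alpha_az^{a-1}$ and $Q(z)=\sum_{a=1}^L\beta_az^{a-1}$. For $1\le l\le2L$, the coefficient of $z^{l-1}$ in $PQ$ differs from $D_l/4$ by at most $\delta$. It vanishes for $l=2L$, so (2.6) yields $J\le2\delta$. By (2.6) again, every coefficient of $PQ$ is at most $(2L+1)\delta$ in absolute value.

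Let $|P|_1$ be the sum of the absolute values of the coefficients of $P$. The inequality of Mahler (1960) states that $|P|_1|Q|_1\le2^{\deg P+\deg Q}|PQ|_1$. Hence

$$AB\le|P|_1|Q|_1+L\delta\le C5^L\delta .$$

On the other hand, (2.10) gives

$$\delta\le C\eta(A+B)+C\{\eta v(A+B)AB\}^{1/2}.$$

These two bounds imply $\delta\le C5^L\eta v(A+B)$. Since $A+B\le C\bar b$, (2.9) gives $J\le2\delta\le C5^LL^2v^2\eta\sqrt J$. This proves (2.7) with $p=2$.

*(iii) Boundary weights are controlled by the total variance*

We claim that for $1\le t\le n^2$,

$$\|TS\|^2\le CN_t\log^2n.\tag{2.11}$$

In this part functions may be complex valued. By Bochner's theorem, $K(x)=\int e^{i\xi\cdot x}d\mu(\xi)$ for a measure $\mu$ of mass $\kappa$. Let $\hat f$ be the characteristic function of $X$. Partition $\mathbb R^d$ into congruent cubes $I_j$, so small that $|\hat f(\xi-\xi')|\ge1/2$ whenever $\xi$ and $\xi'$ lie in the same cube.

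For $u\in L^2(\Omega)$ put $\check u(\xi)=\int_\Omega e^{-i\xi\cdot y}u(y)f(y)\,dy$. Sobolev's embedding on each cube and Plancherel's theorem give $\sum_j\sup_{I_j}|\check u|^2\le C\|u\|^2$.

For a measure $\mu'\le\mu$, let $W'u(x)=\int e^{i\xi\cdot x}\check u\,d\mu'$. Then $\langle W'u,u\rangle=\int|\check u|^2d\mu'$, so $0\preceq W'\preceq W$. Moreover,

$$\|W'\|\le C\sup_j\mu'(I_j),\qquad \sup_x|W'u(x)|^2\le C\|u\|^2\sum_j\mu'(I_j)^2,\tag{2.12}$$

$$\operatorname{tr}W'^2=\iint|\hat f(\xi-\xi')|^2\,d\mu'(\xi)\,d\mu'(\xi')\ge\frac14\sum_j\mu'(I_j)^2 .$$

Let $a_j=t\mu(I_j)$. Choose $\mu'$ by scaling $\mu$ on each cube to mass $\min(1,a_j)/t$. Then $\|tW'\|\le C$, and monotonicity of eigenvalues gives

$$N_t\ge c\operatorname{tr}(tW')^2\ge c\sum_j\min(1,a_j)^2 .\tag{2.13}$$

In particular, the number $M$ of cubes with $a_j>1$ is at most $CN_t$.

Let $\mu_1$ be the restriction of $\mu$ to these $M$ cubes, let $\mu_2=\mu-\mu_1$, and let $W_1,W_2$ be the corresponding operators. Take $\|w\|=1$ and $u=Rw$. Then $Sw=g+tW_2u$, where $g=tW_1u$. By (2.12) and (2.13),

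$$\sup_x|tW_2u(x)|^2\le CN_t,\qquad \|g\|\le\|Sw\|+\|tW_2u\|\le C.$$

Also $g(x)=\int e^{i\xi\cdot x}\phi\,d\mu_1$ with $\phi=t\check u$, and $\int|\phi|^2d\mu_1\le t^2\langle Wu,u\rangle\le t$. It remains to bound $Tg$, and we may assume $M\ge1$.

Fix a unit vector $e$ and a number $r_0>0$. In $L^2(\mu_1)$ define

$$\chi_r(\xi)=e^{-ir\,e\cdot\xi},\qquad G_r=I+t\int_0^r\chi_y\otimes\chi_y\,dy,\qquad \ell(r)=t\langle G_r^{-1}\chi_0,\chi_0\rangle_{\mu_1}.$$

The function $\ell$ is nonincreasing. The antiunitary map $\phi\mapsto\chi_r\bar\phi$ sends $\chi_y$ to $\chi_{r-y}$ and commutes with $G_r$. This gives the classical relation between prediction variance and determinant,

$$\ell(r)=t\langle G_r^{-1}\chi_r,\chi_r\rangle_{\mu_1}=\frac d{dr}\log\det G_r .$$

Hence $r_0\ell(r_0)\le\log\det G_{r_0}$.

On each cube, and for $0\le y\le r_0$, the function $\chi_y$ is within $C^q/q!$ of a polynomial in $e\cdot\xi$ of degree less than $q$. These piecewise polynomials form a space of dimension at most $Mq$. So the eigenvalues of $G_{r_0}-I$ after the first $Mq$ sum to at most $tr_0\kappa(C^q/q!)^2$. This is at most $1$ for some $q\le C\log n$. Every eigenvalue of $G_{r_0}-I$ is at most $tr_0\kappa\le Cn^3$. Thus $\ell(r_0)\le CM\log^2n$.

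The Cauchy–Schwarz inequality for the quadratic form of $G_{r_0}$, applied to $e^{i\xi\cdot x}\phi$, now gives

$$|g(x)|^2\le CM\log^2n\,\Big\{\int_0^{r_0}|g(x+re)|^2dr+1\Big\}\qquad\text{for every }x.$$

The boundary is covered by finitely many Lipschitz graphs. For each of them there are $e$ and $r_0$ such that $(x,r)\mapsto x+re$, $0<r<r_0$, is a bi-Lipschitz map into $\Omega$. Integrating the last bound over each graph gives $\|Tg\|_\partial^2\le CM\log^2n$, and (2.11) follows.

*(iv) Lower bound for the bias*

Put $r_j=(I-W)^jm$. We claim that if $N_k\le n$, then

$$\|r_k\|^2\ge e^{-C_1\sqrt{\log n}}\,\frac{J_k}{(1+N_k)^p}\tag{2.14}$$

for a constant $C_1>0$.

Take $L=\lceil\sqrt{\log n}\,\rceil$, $\Lambda=e^{6L}$ and $t=2\Lambda k$. If $\lambda\le1/(2k)$, then $(1-\lambda)^k\ge1/2$. Otherwise $1+t\lambda\ge\Lambda$. By the spectral theorem,

$$\|R^Lm\|^2\le4\|r_k\|^2+\Lambda^{-(2L-1)}J_t\le4\|r_k\|^2+n^{-6}J_t .$$

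Since $N_t\le4\Lambda^2N_k$, (2.7) and (2.11) show that the left side is at least $e^{-C\sqrt{\log n}}(1+N_k)^{-p}J_t$. This exceeds $2n^{-6}J_t$, so the last term can be absorbed. As $J_t\ge J_k/(2\Lambda)$, (2.14) follows.

We next pass to the random design. Suppose that $\kappa k\le n/\log^2n$, and put

$$\Delta_j=E(\tilde m_j\mid X_1,\dots,X_n)-(m-r_j)\in\mathcal H .$$

Then $\Delta_0=0$ and $\Delta_{j+1}=(I-\Sigma_n)\Delta_j+\zeta_j$, where

$$\zeta_j=\frac1n\sum_ir_j(X_i)K_{X_i}-Wr_j,\qquad E\|\zeta_j\|_{\mathcal H}^2\le\frac{\kappa\|r_j\|^2}n .$$

On $\mathcal E_k$ we have $\Sigma\preceq\frac43(\Sigma_n+1/k)$ and $\|\Sigma_n\|\le3/2$. Hence $\|(I-\Sigma_n)^i\zeta\|^2\le C\|\zeta\|_{\mathcal H}^2/(i+1)$ for $0\le i<k$ and $\zeta\in\mathcal H$. By the Cauchy–Schwarz inequality,

$$\|\Delta_k\|^2\le C\log n\sum_{j<k}\|\zeta_j\|_{\mathcal H}^2\qquad\text{on }\mathcal E_k .$$

For $0\le\lambda\le1$ we have $\sum_{j<k}(1-\lambda)^{2j}\le2k/(1+k\lambda)$, so $\sum_{j<k}\|r_j\|^2\le2kJ_k$. The conditional bias is $\Delta_k-r_k$, and its squared norm is at least $\|r_k\|^2/2-\|\Delta_k\|^2$. Taking the expectation over $\mathcal E_k$,

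$$\mathrm{MISE}(\tilde m_k)\ge\frac14\|r_k\|^2-C\,\frac{\kappa k\log n}n\,J_k .\tag{2.15}$$

*(v) Lower bound for the variance*

We claim that for every $k\ge1$ and every $\tau\in[1,k]$ with $\kappa\tau\le n$,

$$\mathrm{MISE}(\tilde m_k)\ge\frac{\sigma^2(N_\tau-4)}{16n}.\tag{2.16}$$

By (2.1), the integrated conditional variance is $(\sigma^2/n)\operatorname{tr}\{\Sigma\Sigma_ng_k(\Sigma_n)^2\}$. On $[0,3/2]$ we have $g_k(\lambda)\ge\frac12(\lambda+1/\tau)^{-1}$. So on $\mathcal E_1$ the variance is at least $\sigma^2U/(4n)$, where

$$U=\operatorname{tr}\{\Sigma\Sigma_n(\Sigma_n+1/\tau)^{-2}\}\le\kappa\tau\le n .$$

We bound $EU$ by leaving out one observation, a device used for ridge regression by Mourtada and Rosasco (2022). Let $F=(\Sigma_n-n^{-1}K_{X_1}\otimes K_{X_1}+1/\tau)^{-1}$, which is independent of $X_1$. The Sherman–Morrison formula gives

$$(\Sigma_n+1/\tau)^{-1}K_{X_1}=\frac{FK_{X_1}}{1+n^{-1}\langle K_{X_1},FK_{X_1}\rangle_{\mathcal H}},$$

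and the denominator is at most $2$. Operator convexity of the inverse gives $EF\succeq(\Sigma+1/\tau)^{-1}$. By exchangeability and Jensen's inequality,

$$EU\ge\tfrac14E\|FK_{X_1}\|^2=\tfrac14E\operatorname{tr}(\Sigma^{1/2}F\Sigma^{1/2})^2\ge\tfrac14\operatorname{tr}\{\Sigma^{1/2}(EF)\Sigma^{1/2}\}^2\ge\tfrac14N_\tau .$$

The complement of $\mathcal E_1$ contributes at most $1$ to $EU$. This proves (2.16).

*(vi) Combining bias and variance*

Put $V=(n/k)^{1/(p+1)}$ and $Z=e^{C_1\sqrt{\log n}}$. Then $V/n=(n^pk)^{-1/(p+1)}$, and $V/Z\to\infty$ because $k\le n^\gamma$.

Suppose that $\mathrm{MISE}(\tilde m_k)<V/(nZ)$. Inequality (2.16) with $\tau=1$ gives $\operatorname{tr}W^2\le4N_1\le CV/Z$. By (A3), $\kappa\le CV/Z$, and so $\kappa k\le CnV^{-p}/Z\le n/\log^2n$. We may therefore use (2.16) with $\tau=k$, which gives $N_k\le CV/Z$.

Now (2.14) and (2.15) both apply, and

$$\mathrm{MISE}(\tilde m_k)\ge J_kV^{-p}\Big(cZ^{p-1}-\frac{C\log n}Z\Big)\ge J_kV^{-p}.$$

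By (A2), $J_k\ge\|m\|^2/(2k)$. Thus $\mathrm{MISE}(\tilde m_k)\ge c/(kV^p)=cV/n$, a contradiction for large $n$. ∎

The matching upper bound is given in Theorem 2. Let $\mathcal F_s$ be the set of restrictions to $(0,1)$ of real functions in the unit ball of $H^s(\mathbb R)$. No boundary conditions are imposed.

**Theorem 2.** *Let $\Omega=(0,1)$, and let $f$ be bounded above and away from zero. Let $s\ge2$ and*

$$\frac{2s-2}{2s+1}<\gamma<1,\qquad k=\lfloor n^\gamma\rfloor .$$

*There are continuous, even, positive definite kernels $K=K_n$ with $K(0)=1$, depending only on $n$, $s$ and $\gamma$, such that*

$$\sup_{m\in\mathcal F_s}\mathrm{MISE}(\tilde m_k)\le Cn^{-2s/(2s+1)} .$$

**Proof.** The kernel is a trigonometric sum whose frequencies are moved from the integers towards the origin. Such frequencies are familiar from the examples of Levinson and Kadec in nonharmonic Fourier analysis; see Young (1980).

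Translate $\Omega$ to $(-1/2,1/2)$, and write $\|\cdot\|_2$ for unweighted $L^2$ norms. Let $PW$ be the space of functions $F(z)=\int_\Omega u(x)e^{2\pi izx}dx$ with $u\in L^2(\Omega)$. By the Paley–Wiener theorem, these are the entire functions of exponential type at most $\pi$ that are square integrable on $\mathbb R$. They satisfy

$$\|u\|_2^2=\|F\|_2^2=\sum_{l\in\mathbb Z}|F(l)|^2,\qquad F(z)=\sum_{l\in\mathbb Z}F(l)\frac{\sin\pi(z-l)}{\pi(z-l)} .$$

Choose $\alpha$ with $2s-2<4\alpha-1<(2s+1)\gamma$. In particular $2\alpha>3/2$. Put $q=\lfloor\alpha\rfloor$ and $\beta=q+1-\alpha\in(0,1]$. Define

$$y_j=\frac{j\beta}{q+1}\quad(0\le j\le q),\qquad y_j=j-\alpha\quad(j>q),\qquad y_{-j}=-y_j .$$

The odd entire function

$$G(z)=\frac{z\prod_{j=1}^q(y_j^2-z^2)}{\Gamma(\beta+z)\Gamma(\beta-z)}$$

has simple zeros exactly at the points $y_j$. The reflection formula and Stirling's formula give

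$$|G(z)|\le C(1+|z|)^{2\alpha}e^{\pi|\operatorname{Im}z|},\qquad |G'(y_j)|\ge c(1+|j|)^{2\alpha}.\tag{2.17}$$

Let $N=\lceil n^{1/(2s+1)}\rceil$, $\theta=1+\alpha/N$ and $\omega_j=\theta y_j$. For large $N$ we have $0<\omega_j\le j$ for $1\le j\le N$. Let $\mathcal V$ be the span of the functions $e^{2\pi i\omega_jx}$, $|j|\le N$.

*(i) Approximation of bias*

We claim that

$$\inf_{g\in\mathcal V}\|m-g\|_2\le CN^{-s},\qquad m\in\mathcal F_s.\tag{2.18}$$

Let $u$ be orthogonal to $\mathcal V$ with $\|u\|_2=1$, and put $F(z)=\int_\Omega\overline{u(x)}e^{2\pi izx}dx$. Then $F(\omega_j)=0$ for $|j|\le N$. Therefore

$$F_*(z)=F(z)\prod_{j=1}^N\frac{j^2-z^2}{\omega_j^2-z^2}$$

belongs to $PW$ and vanishes at the integers $l$ with $|l|\le N$. At the other integers $|F_*(l)|\le|F(l)|$, because $0<\omega_j\le j$. The sampling formula and the Cauchy–Schwarz inequality give

$$|F_*(\xi)|\le CN^{-1/2}|\sin\pi\xi|\qquad\text{for real }|\xi|\le N/2 .$$

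With $y=\xi/\theta$, writing the products through the gamma function gives

$$\sin\pi\xi\prod_{j=1}^N\frac{\omega_j^2-\xi^2}{j^2-\xi^2}=\pi\theta^{2N+1}G(y)\,\frac{\Gamma(N+1-\alpha+y)\,\Gamma(N+1-\alpha-y)}{\Gamma(N+1+\xi)\,\Gamma(N+1-\xi)} .$$

For $|\xi|\le N/2$, all four arguments are of order $N$ and $|y-\xi|\le\alpha$. So the last ratio is at most $CN^{-2\alpha}$. By (2.17),

$$|F(\xi)|\le CN^{-2\alpha-1/2}(1+|\xi|)^{2\alpha},\qquad|\xi|\le N/2 .$$

Since $4\alpha-2s>-1$ and $\|F\|_2=1$, it follows that $\int_{\mathbb R}|F(\xi)|^2(1+|\xi|)^{-2s}d\xi\le CN^{-2s}$. By Fourier inversion for an extension of $m$, $|\int_\Omega m\bar u|\le CN^{-s}$. This proves (2.18).

*(ii) Choice of the kernel*

Let $\varphi$ be the characteristic function of a fixed even $C^\infty$ density supported in $[-1,1]$. It has exponential type at most $1$, decreases rapidly on $\mathbb R$, and exceeds $1/2$ on $[-1,1]$. For $|j|\le N$ put

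$$F_j(z)=\frac{G(z/\theta)\,\varphi(z/N)}{(z/\theta-y_j)\,G'(y_j)\,\varphi(\omega_j/N)} .$$

Its type is at most $\pi/\theta+1/N\le\pi$, so $F_j\in PW$. Also $F_j(\omega_l)$ equals $1$ if $l=j$ and $0$ otherwise. Hence every $g=\sum_jc_je^{2\pi i\omega_jx}\in\mathcal V$ satisfies

$$|c_j|\le\|F_j\|_2\|g\|_2.\tag{2.19}$$

By (2.17) and Cauchy's estimate near $y_j$, we have $|G(y)/(y-y_j)|\le C(1+|y|)^{2\alpha}/(1+|y-y_j|)$ for real $y$. Split the integral of $|F_j(\theta y)|^2$ at $|y|=2(1+|y_j|)$. This gives

$$\|F_j\|_2^2\le C\{1+(1+|j|)^{-4\alpha}N^{4\alpha-1}\}.$$

As $2\alpha>3/2$, the sum $Q=\sum_{|j|\le N}\|F_j\|_2$ is at most $CN^{2\alpha-1/2}$. Define

$$K(x)=\sum_{|j|\le N}w_je^{2\pi i\omega_jx},\qquad w_j=\|F_j\|_2/Q .$$

Since $w_{-j}=w_j>0$, this kernel is real, even and positive definite, and $K(0)=1$. Its space $\mathcal H$ consists of the real functions in $\mathcal V$. By (2.19),

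$$\|g\|_{\mathcal H}^2=\sum_j|c_j|^2/w_j\le Q^2\|g\|_2^2\le CN^{4\alpha-1}\|g\|^2 .$$

Thus $\Sigma\succeq1/\tau$, where $\tau=n^{\gamma'}$ for a fixed $\gamma'\in(0,\gamma)$.

*(iii) Approximation of variance*

Let $m^\circ$ be the $L^2(f)$ projection of $m$ on $\mathcal H$. By (2.18), $\|m-m^\circ\|\le CN^{-s}$. By (2.1),

$$\tilde m_k-m^\circ=-(I-\Sigma_n)^km^\circ+g_k(\Sigma_n)\zeta,\qquad \zeta=\frac1n\sum_i\{Y_i-m^\circ(X_i)\}K_{X_i}.$$

We always have $\Sigma_n\preceq I$, because $K(0)=1$. On $\mathcal E_\tau$ we also have $\Sigma_n\succeq\Sigma/2\succeq1/(2\tau)$. On this event the first term has norm at most $e^{-k/(2\tau)}\sqrt\tau\,\|m\|\le C/n$.

On the same event, the second term has squared norm at most $2\|\Sigma_n^{-1/2}\zeta\|_{\mathcal H}^2$, since $0\le\lambda g_k(\lambda)\le1$ on $[0,1]$. The quantity $\|\Sigma_n^{-1/2}\zeta\|_{\mathcal H}^2$ is the empirical mean square of the least squares fit in $\mathcal H$ to the responses $Y_i-m^\circ(X_i)$. Its conditional expectation is therefore at most

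$$\frac1n\sum_i(m-m^\circ)^2(X_i)+\frac{\sigma^2(2N+1)}n .$$

Off $\mathcal E_\tau$ we use $\|\tilde m_k\|\le kn^{-1}\sum_i|Y_i|$. This event depends only on the design, so it contributes at most $Ck^2n^{-3}\le C/n$. Altogether, $\mathrm{MISE}(\tilde m_k)\le C(N^{-2s}+N/n)$. ∎

The two theorems combine as follows.

**Corollary.** *Let $\Omega=(0,1)$, $f=1$, $s\ge2$, and $k=\lfloor n^\gamma\rfloor$ with $2/5<\gamma<1$. Taking the infimum over all kernels that satisfy (A2) and (A3),*

$$\inf_K\sup_{m\in\mathcal F_s}\mathrm{MISE}(\tilde m_k)=n^{-\min\{2s/(2s+1),\,(2+\gamma)/3\}+o(1)} .$$

**Proof.** The class $\mathcal F_s$ contains a nonzero multiple of $e^x$, so Theorem 1 gives the lower bound $n^{-(2+\gamma)/3-o(1)}$. The lower bound $cn^{-2s/(2s+1)}$ is the classical minimax bound for Gaussian errors (Tsybakov, 2009). It applies here because the MISE of an estimator linear in the responses depends on the errors only through $\sigma^2$.

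For the upper bound, apply Theorem 2 with any $s'\in[2,s]$ such that $\gamma_{s'}=(2s'-2)/(2s'+1)<\gamma$. The exponent obtained is $2s'/(2s'+1)=(2+\gamma_{s'})/3$. Its supremum over such $s'$ is the stated minimum. ∎

## 3. Concluding Remarks

Consider the uniform design on an interval and $s\ge2$. By Theorem 2, the minimax rate is attainable with $n^\gamma$ rounds if $(2s-2)/(2s+1)<\gamma<1$. By Theorem 1, every kernel satisfying (A2) and (A3) misses it by a power of $n$ if $\gamma<(2s-2)/(2s+1)$. This cost is due entirely to the boundary. The Dirichlet kernel of degree about $n^{1/(2s+1)}$ satisfies both conditions, and with it $\tilde m_1$ is the usual trigonometric series estimator, which attains the minimax rate for periodic functions.

Under (A1)–(A3) in any dimension, Theorem 1 shows that $n^{o(1)}$ rounds cannot improve on the exponent $4/5$, even for an analytic regression function. For $s>2d$, the rate $n^{-2s/(2s+d)}$ over a Sobolev ball requires at least $n^{(2s-4d)/(2s+d)-o(1)}$ rounds.

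Theorem 1 also shows that kernel gradient descent saturates. Under (A1), let $K$ be a fixed continuous even positive definite kernel with $K(0)\le1$, and suppose that the eigenvalues of $W$ satisfy $\lambda_j\ge cj^{-b}$. Put $\tau=n^{b/(b+5)}$, so that $N_\tau\ge cn^{1/(b+5)}$. Using Theorem 1 for $k\le\tau$ and (2.16) for $k>\tau$, we get

$$\inf_{k\ge1}\mathrm{MISE}(\tilde m_k)\ge n^{-(b+4)/(b+5)-o(1)}\qquad\text{at }m(x)=e^{x_1}.$$

So no deterministic stopping time makes such a kernel rate optimal for all orders of smoothness.

The identity behind (2.6) is a finite-domain relative of the quadratic identity used by Frisch and Frisch (1975) for the Wiener–Hopf equation of radiative transfer. A simple case shows why the kernel drops out. Let $f=1$ on $(0,1)$ and $K=h^{-1}K_0(\cdot/h)$, where $K_0$ is an even density. By Sparre Andersen (1954), a random walk with step density $K_0$ stays positive for $j$ steps with probability $\binom{2j}{j}4^{-j}$. This is the $j$th moment of the arcsine law, which is symmetric about $1/2$. Expanding $(I-W)^k$, we find for continuous $m$ and fixed $k$ that

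$$\{(I-W)^km\}(0)\to\binom{2k}{k}4^{-k}\,m(0)\qquad(h\to0),$$

whatever $K_0$ is.

Normalization removes this leading term, but a fixed number of rounds then gives no further gain in order. Take the Nadaraya–Watson smoother with $f=1$, $m(x)=x$, and a continuous even density $K_0$ that is positive exactly on $(-1,1)$. Its asymptotic bias at $x=ah$ is $h\,b(a)$, where

$$b(a)=\int_{-a}^1zK_0(z)\,dz\Big/\int_{-a}^1K_0(z)\,dz .$$

This function is strictly decreasing on $[0,1]$. After twicing, the asymptotic bias at $0$ is

$$h\Big\{b(0)-2\int_0^1K_0(a)b(a)\,da\Big\}>0 .$$

It is of order $h$, contrary to Theorem 1 of Jo (1997). The expansion used there treats the bias coefficient as slowly varying, although it changes on the scale $h$.

Our lower bounds do not cover normalized smoothers with a growing number of rounds, or data-dependent choices of $K$ and $k$. We have not determined the exact exponent for $d\ge2$ or for a given nonuniform design, nor the best rate when $\gamma\le2/5$.
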